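# Finite mixtures with light-tailed infinitely divisible components: When nonparametric estimation is nearly parametric

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study finite mixtures of unknown infinitely divisible distributions whose Lévy measures have tails at most of order $\exp(-|x|^\alpha)$, $\alpha>1$. Such mixtures are known to be identifiable. We show that if the Lévy measures are pairwise distinct, one univariate sample suffices to estimate the weights, and the characteristic exponents on compact sets, at the rate $n^{-1/2+\delta}$ for every $\delta>0$. For $\alpha>2$ it is enough that no component is a translate of another. For $\alpha\neq2$ these conditions are sharp: at interior parameters where they fail, no polynomial rate is attainable locally uniformly. The rate $n^{-1/2}$ is in general unattainable, and identification fails for $\alpha=1$. We then let all components be convolved with one arbitrary unknown distribution. A binary covariate which affects only the weights gives identification and, pointwise, the same rate. Here the number of components is known, the covariate must change the weights by distinct factors, and the differences between one Lévy measure and the others must be linearly independent over the rationals. The main tool is a stable version of Borel's theorem on exponentials of entire functions.

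**Keywords and phrases:** Borel's theorem, characteristic function, conditional mixture, infinite divisibility, nonparametric estimation.

**AMS subject classifications:** 62G05, 62G20, 60E07, 30D20.

## 1. Introduction

A finite mixture with nonparametric components cannot be recovered from its distribution without further structure. In the model of Hall and Zhou (2003), this structure consists of several measurements which are independent within each component. For two components, three measurements give identification and root-$n$ estimation under an irreducibility condition, while two measurements give only partial identification.

Hohmann and Holzmann (2013, HH in what follows) treat the second measurement as a covariate $Z$ which moves only the weights,

$$F(y|B)=\mathrm P(Y\le y\mid Z\in B)=\sum_{j=1}^K\pi_j(B)F_j(y).\tag{1.1}$$

For $K=2$ they identify the model from the limits at infinity of quotients of distribution functions and of characteristic functions. This requires one component to dominate the other in the relevant tails. The rate of estimation then depends on how quickly the limits are approached.

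In this paper we use the behaviour of characteristic functions in the complex plane instead. We assume that

$$F_j=H*D_j,\qquad j=1,\dots,K,\tag{1.2}$$

where the $D_j$ are unknown infinitely divisible laws with jump tails at most of order $\exp(-|x|^\alpha)$, $\alpha>1$. They may be discrete or continuous, skewed or multimodal, and may share their support and any finite number of moments.

Our main result concerns $H=\delta_0$, where no covariate is needed. If the Lévy measures are distinct, a minimum distance estimator of the weights and characteristic exponents has the rate $n^{-1/2+\delta}$ for every $\delta>0$, whatever the value of $K$. For $\alpha\ne2$ we obtain a complete dichotomy. At each interior parameter with positive weights and distinct components, either all these rates are attainable locally uniformly for the weights or no polynomial rate is, and we determine which case occurs.

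If $H$ is arbitrary and unknown, we use the quotient of two conditional characteristic functions, as HH do, but we need it only near the origin. We obtain identification and, pointwise, the same rate under Assumptions A1–A3 below. For $K=2$ these require only that $Z$ moves the weights and that the two Lévy measures differ. Under (1.2), this yields nearly parametric rates for all distribution functions in the bivariate Hall–Zhou model without tail dominance.

We next describe related work. The closest is that of Fraiman, Moreno and Ransford (2024, Theorem 3.3). They deduce from a theorem of Borel (1897) that laws with entire, zero-free characteristic functions are linearly independent, and note the application to infinitely divisible laws. Identification for $H=\delta_0$ is therefore their result. Our contributions are the rates, the lower bounds and the treatment of unknown $H$.

Jochmans, Henry and Salanié (2017) develop inference in (1.1) under dominance conditions on the distribution functions. For Pareto tails, their rates approach $n^{-1/2}$ as the ratio of the tail indices grows. Their assumptions and those of HH neither imply nor follow from ours. Root-$n$ rates are known when the components are translates of one law, either under symmetry with few components (see Bordes, Mottelet and Vandekerkhove, 2006; Hunter, Wang and Hettmansperger, 2007; Butucea and Vandekerkhove, 2014), or from dependent pairs with a full-rank latent distribution (Gassiat and Rousseau, 2016). For univariate mixtures with unrelated component shapes, identification need not bring polynomial rates: Aragam and Tai (2023) prove that superpolynomially many observations are needed for two Gaussian convolutions of laws on disjoint intervals.

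Section 2 introduces the model and treats identification. Section 3 contains the estimators and the upper and lower bounds. The stable version of Borel's theorem, on which the upper bounds rest, is stated in Section 4. All proofs are given in the appendix.

## 2. Mixtures with infinitely divisible components

### 2.1. The model and examples

Let $T\in\{1,\dots,K\}$, $K\ge2$, be unobserved. Suppose that $Y\in\mathbb R$ and the random vector $Z$ are independent given $T$, with conditional distribution functions $F_j$ and $G_j$ given $T=j$. Then (1.1) holds with $\pi_j(B)=\mathrm P(T=j\mid Z\in B)$. A tilde denotes the Fourier transform.

In (1.2), each $D_j$ is infinitely divisible and has all exponential moments. Thus $\tilde D_j=e^{\psi_j}$, with the entire exponent

$$\psi_j(z)=ib_jz+\int\frac{e^{izx}-1-izx}{x^2}\,\kappa_j(dx),\qquad \kappa_j(dx)=\sigma_j^2\delta_0(dx)+x^2\nu_j(dx);$$

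see Sato (1999, Theorem 25.17). Here $b_j$ is the mean, $\sigma_j^2$ the Gaussian variance and $\nu_j$ the Lévy measure. The function $-\psi_j''=\tilde\kappa_j$ is bounded on $\mathbb R$. Hence, for real $a_j$,

$$\sum a_j\psi_j\text{ is a polynomial}\iff\sum a_j\nu_j=0,\qquad \sum a_j\psi_j\text{ is linear}\iff\sum a_j\kappa_j=0.\tag{2.1}$$

**Example 1** (Totals in latent classes). Let $Y$ be the sum of a Poisson number of independent amounts, such as the annual claims of a policy holder. Both the intensity and the law of the amounts are unknown and depend on the class $T$. Then $H=\delta_0$, and distinct components have distinct Lévy measures. Adding a drift and a Gaussian part gives the increment of a jump diffusion in an unobserved regime. $\square$

**Example 2** (Two measurements). The pair $(Y,Z)$ with scalar $Z$ follows the bivariate Hall–Zhou model. Condition (1.2) says that $Y$ is a class-specific signal plus independent noise with law $H$. It does not restrict the $G_j$. If $H$ is Cauchy and the $D_j$ are compound Poisson, the $F_j$ have equivalent tails, and $|\tilde F_1/\tilde F_2|$ is bounded away from zero and infinity. Thus none of the tail conditions of HH holds. $\square$

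### 2.2. Identification

We use the following classical result; see Borel (1897) or Lang (1987, Chapter VII).

**Borel's theorem.** *If $\psi_1,\dots,\psi_N$ are distinct entire functions vanishing at zero, then $e^{\psi_1},\dots,e^{\psi_N}$ are linearly independent.*

For $H=\delta_0$, the law of $Y$ therefore determines the distinct components and their weights (Fraiman, Moreno and Ransford, 2024). Exponential jump tails would not suffice, because mixtures of exponential laws are infinitely divisible (Steutel, 1967).

**Example 3.** Mix the exponential laws with rates $1<a<b$ in proportions $1-u$ and $u$. The result is infinitely divisible with Lévy density
$$(e^{-ax}+e^{-bx}-e^{-cx})/x,\quad x>0,\qquad c=ab/((1-u)a+ub)\in[a,b].$$
Each interior point of this segment of laws is a mixture of two other points in infinitely many ways. A covariate does not help if the weights stay away from zero and one. $\square$

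Now let $H$ be unknown. Fix sets $B_0,B_1$ with $\mathrm P(Z\in B_i)>0$, and put

$$p_j=\pi_j(B_0),\quad q_j=\pi_j(B_1),\qquad S_0=\sum_jp_je^{\psi_j},\quad S_1=\sum_jq_je^{\psi_j}.$$

Then $\tilde F(\cdot|B_i)=\tilde HS_i$. Consider the following assumptions.

**A1.** All $p_j$ are positive, and the ratios $\xi_j=q_j/p_j$ are pairwise distinct.

**A2.** The functions $\psi_2-\psi_1,\dots,\psi_K-\psi_1$ are linearly independent over $\mathbb Q$.

**Theorem 4.** *Assume A1 and A2. Consider any representation of $F(\cdot|B_0)$ and $F(\cdot|B_1)$ of the form (1.1)–(1.2) with at most $K$ components, an arbitrary noise law, and infinitely divisible factors having all exponential moments. Then it has exactly $K$ components and, up to relabelling, the same $p_j$, $q_j$ and $F_j$.*

For $K=2$ the reason is simple. The observable quotient $\tilde F(\cdot|B_1)/\tilde F(\cdot|B_0)$ continues from a neighbourhood of zero to the meromorphic function $S_1/S_0$. This function omits the values $\xi_1$ and $\xi_2$, and by Picard's theorem it omits no others. These are the two constants which HH recover as limits in the tails. The factors $H$ and $D_j$ are not separately identified, since a common factor can be moved between them.

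## 3. Estimation

Let $(Y_1,Z_1),\dots,(Y_n,Z_n)$ be i.i.d. Fix $\alpha>1$ and $M\ge1$, and let $\mathcal D=\mathcal D(\alpha,M)$ be the set of exponents with

$$|b|\le M,\qquad \int\exp(|x|^\alpha)\,\kappa(dx)\le M.\tag{3.1}$$

No smoothness of the Lévy measure is assumed. With $\rho=\alpha/(\alpha-1)$, Taylor's formula and Young's inequality give

$$|\psi(z)|\le M(1+|z|^2)\exp(|\operatorname{Im}z|^\rho),\qquad\psi\in\mathcal D,\ z\in\mathbb C.\tag{3.2}$$

By Prokhorov's theorem and uniform integrability, $\mathcal D$ is compact under locally uniform convergence. We use the norms

$$\|f\|_r=\max_{|z|\le r}|f(z)|,\qquad \|f\|_w^2=\int_{\mathbb R}\frac{|f(t)|^2}{\pi(1+t^2)}\,dt.$$

The criteria below are continuous on compact metric spaces, so measurable minimizers exist. Estimation errors are always understood after the best relabelling.

### 3.1. Estimation from a univariate sample

Here $H=\delta_0$ and $p_j=\mathrm P(T=j)$. Let $\Theta_K$ be the set of $\theta=(p_j,\psi_j)_{j\le K}$, where $p$ is a probability vector and $\psi_j\in\mathcal D$. Let $\tilde F_n$ be the empirical characteristic function of the $Y_i$. Define

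$$\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta_K}\Big\|\tilde F_n-\sum_jp_je^{\psi_j}\Big\|_w.\tag{3.3}$$

For a single infinitely divisible law, estimators of this type were studied by Neumann and Reiß (2009). We need one of two separation conditions.

**S1.** The Lévy measures $\nu_1,\dots,\nu_K$ are pairwise distinct.

**S2.** $\alpha>2$, and $\kappa_1,\dots,\kappa_K$ are pairwise distinct; that is, no component is a translate of another.

**Theorem 5.** *Let $\theta_0\in\Theta_K$ have positive weights and satisfy S1 or S2. For every $\delta>0$ there are a neighbourhood $V$ of $\theta_0$ in $\Theta_K$ and a number $\beta>0$ such that*

$$\sup_{\theta\in V}\mathrm P_\theta\Big(\max_j\big\{|\hat p_j-p_j|+\|\hat\psi_j-\psi_j\|_{(\log n)^\beta}\big\}>n^{-1/2+\delta}\Big)\to0.$$

*Under S2 one can take $\beta>1/2$.*

The estimator does not depend on $\delta$. By Cauchy's estimates, it recovers each cumulant of each component at the same rate.

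**Remark.** At a fixed $\theta_0$ as in the theorem, $K$ need not be known. Choose the smallest number of components for which the minimum in (3.3) is at most $n^{-1/2}\log n$. The true model passes this test with probability tending to one, since $\mathrm E\|\tilde F_n-\tilde F\|_w^2\le1/n$. Smaller models have positive distance from $\tilde F$, by compactness and Borel's theorem.

### 3.2. Lower bounds

Call $\theta_0$ *interior* if its weights are positive, its components are distinct, and both inequalities in (3.1) are strict for each component. Call a rate $r_n$ *attainable* at $\theta_0$ if some estimator of the weight vector has error $O_P(r_n)$ uniformly over a neighbourhood of $\theta_0$ in $\Theta_K$.

**Theorem 6.** *Let $\theta_0$ be interior.*

1. *Suppose that two components are translates of each other, or that $\alpha<2$ and two components have the same Lévy measure. Then no rate $n^{-c}$, $c>0$, is attainable at $\theta_0$.*
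2. *Suppose that two components are Poisson laws with positive means, or normal laws with different positive variances. Then $n^{-1/2}$ is not attainable at $\theta_0$.*

Part 2 shows that $\delta$ cannot in general be removed from Theorem 5. Part 1 and Theorem 5 together give the dichotomy.

**Corollary 7.** *Let $\alpha\ne2$ and let $\theta_0$ be interior. If S1 or S2 holds, then $n^{-1/2+\delta}$ is attainable at $\theta_0$ for every $\delta>0$. Otherwise no polynomial rate is attainable.*

Consider, for instance, normal components with different variances, the leading example in HH. Near such a mixture, the weights can be estimated at nearly the parametric rate if $\alpha>2$, and at no polynomial rate if $\alpha<2$.

### 3.3. Estimation under unknown noise

We return to the notation of Section 2.2, with $K$ known and $\psi_j\in\mathcal D$. By (2.1), the next assumption implies A2.

**A3.** The signed measures $\nu_2-\nu_1,\dots,\nu_K-\nu_1$ are linearly independent over $\mathbb Q$.

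A bar denotes a candidate parameter. Let $(\hat p,\hat q,\hat\psi_1,\dots,\hat\psi_K)$ minimize

$$\big\|\tilde F_n(\cdot|B_1)\,\bar S_0-\tilde F_n(\cdot|B_0)\,\bar S_1\big\|_w$$

over probability vectors $\bar p,\bar q$ and exponents $\bar\psi_j\in\mathcal D$. Here $\tilde F_n(\cdot|B)$ is the empirical characteristic function of those $Y_i$ with $Z_i\in B$. Cross-multiplication removes $H$, as in the contrast of Gassiat and Rousseau (2016).

**Theorem 8.** *Assume A1, A3 and $\psi_j\in\mathcal D$ for all $j$. For every probability distribution $H$ and every $\delta>0$,*

$$\max_j\big\{|\hat p_j-p_j|+|\hat q_j-q_j|+\|(\hat\psi_j-\hat\psi_1)-(\psi_j-\psi_1)\|_1\big\}=O_P(n^{-1/2+\delta}).$$

No moments of $H$ are required, and $\tilde H$ may have zeros.

### 3.4. Estimating the component distributions

**Corollary 9.** *At a fixed parameter, the following quantities can be estimated with error $O_P(n^{-1/2+\delta})$ for every $\delta>0$, in the supremum norm in the case of functions.*

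1. *Under the assumptions of Theorem 5 or Theorem 8: the probabilities $\mathrm P(T=j)$ and the distribution functions $G_j$. If the $G_j$ are linearly independent, also the distribution functions $F_j$.*
2. *Under the assumptions of Theorem 5, from the $Y_i$ alone: the probability mass function of an integer-valued component and, under S2, the density of a component with $\sigma_j>0$.*

For $K=2$, A1 implies that $G_1$ and $G_2$ are linearly independent, and A3 reduces to $\nu_1\ne\nu_2$. Part 1 then covers the whole bivariate model of Example 2.

**Remark.** These are asymptotic rate results. We do not provide limit distributions or an efficient algorithm for the minimizations. For $\alpha=2$, the case of equal Lévy measures and different Gaussian variances remains open.

## 4. Approximate relations between exponentials of entire functions

By Borel's theorem, a relation $\sum c_ie^{\psi_i}=0$ splits into relations between terms with equal exponents. We show that an approximate relation on a real interval splits in a similar way, with almost no loss of accuracy.

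**Theorem 10.** *For $N\in\mathbb N$ and $\delta\in(0,1)$ there is $\lambda=\lambda(N,\delta)\in(0,1)$ with the following property. Fix $A,\gamma>0$, $\tau\in(0,1]$ and $a\in[0,1/2)$. Let $L$ be sufficiently large in terms of these constants, $N$ and $\delta$, and put $J=[-\tau L^a,\tau L^a]$. Suppose that $|c_i|\le1$, that $\psi_1,\dots,\psi_N$ are entire and vanish at zero, and that*

$$|\psi_i(z)|\le AL^{2a}\ \text{ if }\operatorname{dist}(z,J)\le1,\qquad \|\psi_i\|_{L^{a+\gamma}}\le e^L,\tag{4.1}$$

$$\int_J\Big|\sum_{i=1}^Nc_ie^{\psi_i(t)}\Big|^2dt\le e^{-2L}.\tag{4.2}$$

*Then there is a partition of $\{1,\dots,N\}$ such that, for every block $I$ and every $j\in I$,*

$$\max_{i\in I}\|\psi_i-\psi_j\|_{L^{a+\lambda\gamma}}\le NL,\tag{4.3}$$

$$\Big\|\sum_{i\in I}c_ie^{\psi_i-\psi_j}\Big\|_{L^{a+\lambda\gamma}}\le e^{-(1-\delta)L}.\tag{4.4}$$

In the applications, $L$ is close to $\frac12\log n$. A transcendental difference $\psi_i-\psi_j$ grows faster than every power of the radius. Hence (4.3) prevents components with different Lévy measures from cancelling each other.

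The proof eliminates terms by differentiation, an idea going back to Borel. Quantitative results for linear exponents are due to Turán and Nazarov (see Nazarov, 1994). Voorhoeve, van der Poorten and Tijdeman (1975) bound the number of zeros for polynomial exponents. The additional step here is to find a long range of radii over which the grouping of the exponents does not change. All functions can then be replaced by polynomials whose degree is an arbitrarily small multiple of $L/\log L$. This gives the exponent $1-\delta$.

## Appendix A: Proofs

### A.1. Proofs of Section 4

We use four standard inequalities for a polynomial $P$ of degree at most $d$; see Borwein and Erdélyi (1995). For $r\ge r_0>0$, Bernstein's growth estimates give

$$\|P\|_{2r}\le2^d\|P\|_r,\qquad \|P\|_r\le(3r/r_0)^d\sup_{[-r_0,r_0]}|P|.\tag{A.1}$$

On an interval $J_0$ of length $\ell$, the inequalities of Nikolskii and Markov give

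$$\sup_{J_0}|P|\le(d+1)\ell^{-1/2}\|P\|_{L^2(J_0)},\qquad\sup_{J_0}|P'|\le2d^2\ell^{-1}\sup_{J_0}|P|.\tag{A.2}$$

The first lemma rests on an elementary form of Cartan's minimum modulus argument.

**Lemma 11.** *For every $s>0$ there is $C>1$ with the following property. Let $u,v$ be polynomials of degree at most $d$, where $d\ge1$. Let $f$ be entire with $r\|f\|_r\ge Cd^{1+s}$. Then*

$$\|uv'-u'v+fuv\|_{2r}\ge C^{-d}r^{-1}\|u\|_r\|v\|_r.$$

*Proof.* By rescaling we may assume $r=1$. We may also assume $uv\not\equiv0$. Let $x_k$ be the moduli of the at most $2d$ zeros of $uv$, counted with multiplicity. Put $h=1/(1+s)$ and $B=2/(1-h)$. Since $\int_1^2|y-x|^{-h}dy\le B$ for all real $x$, there is $y\in[1,2]$ with

$$\sum_k|y-x_k|^{-h}\le2Bd.$$

On the circle $|z|=y$ this implies

$$|u'/u|+|v'/v|\le\sum_k|y-x_k|^{-1}\le(2Bd)^{1+s}.$$

Factor $u$ and $v$, and use $1+x_k\le3+|y-x_k|$ and $\log(1+t)\le t^h/h$. On the same circle,

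$$\frac{\|u\|_1\|v\|_1}{|u(z)v(z)|}\le\prod_k\frac{1+x_k}{|y-x_k|}\le\prod_k\Big(1+\frac3{|y-x_k|}\Big)\le e^{6Bd/h}.$$

By the maximum principle, $|f(z)|\ge\|f\|_1$ at some point of this circle. If $C\ge(2B)^{1+s}+1$, then $|f+v'/v-u'/u|\ge1$ at that point. Taking also $C\ge e^{6B/h}$ proves the claim. $\square$

Let $J^+=\{z:\operatorname{dist}(z,J)\le1\}$. Below, all $o(L)$ terms depend only on the fixed constants of Theorem 10.

**Lemma 12.** *Let $E$ be entire, with $|E|\le e^L$ on $J^+$ and $\|E\|_{L^2(J)}\le2e^{-L}$. Then $\sup_J|E^{(k)}|\le e^{-L+o(L)}$ for $0\le k\le N$.*

*Proof.* Each point of $J$ lies in an interval $J_0\subset J$ of length $\tau/2$. Let $t_0$ be its midpoint, and let $P$ be the Taylor polynomial of $E$ at $t_0$ of degree $\lceil3L\rceil$. Cauchy's estimates give $|E-P|\le e^L2^{-3L}\le e^{-L}$ for $|z-t_0|\le1/2$. Hence $|(E-P)^{(k)}|\le k!\,4^ke^{-L}$ on $J_0$, and $\|P\|_{L^2(J_0)}\le3e^{-L}$. Now apply (A.2). $\square$

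*Proof of Theorem 10.* Choose $\omega\ge4$ so large that

$$2\cdot3^N(N+3)/(\omega-2)\le\delta/2,\tag{A.3}$$

and put $\lambda=\omega^{-N}$.

*Step 1: The partition.* For $k=0,\dots,N$ let $s_k=\gamma\omega^{-k}$. Join $i$ and $j$ by an edge if $\|\psi_i-\psi_j\|_{L^{a+s_k}}\le L$, and let $\Pi_k$ be the partition into connected components. These $N+1$ partitions become coarser as $k$ increases. Hence $\Pi_{k-1}=\Pi_k$ for some $k\ge1$. Denote the blocks of this partition by $I_1,\dots,I_m$, and put

$$s=s_k,\qquad r_-=L^{a+s},\qquad r=L^{a+2s},\qquad R=L^{a+\omega s}.$$

The number $s$ ranges over a fixed finite set, and $L^{a+\lambda\gamma}\le r_-\le r\le R\le L^{a+\gamma}$. For large $L$, the disc of radius $r$ contains $J^+$.

Choose arbitrary representatives $j_l\in I_l$, and let

$$g_l=\sum_{i\in I_l}c_ie^{\psi_i-\psi_{j_l}}.$$

Since the partition equals $\Pi_{k-1}$, we have $\|\psi_i-\psi_{j_l}\|_R\le(N-1)L$ for $i\in I_l$. This proves (4.3), and gives $\|g_l\|_R\le e^{NL}$ for large $L$. Since the partition also equals $\Pi_k$,

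$$\|\psi_{j_l}-\psi_{j_1}\|_{r_-}>L,\qquad l\ne1.\tag{A.4}$$

The numbering of the blocks is arbitrary, so it remains to bound $\|g_1\|_r$.

*Step 2: Reduction to polynomials.* Put

$$d_0=\Big\lceil\frac{(N+3)L}{(\omega-2)s\log L}\Big\rceil,\qquad d=3^Nd_0=O(L/\log L).$$

Let $P_l$ and $\chi_l$ be the Taylor polynomials at zero, of degree $d_0$, of $g_l$ and $\psi_{j_l}$. For large $L$ we have $r/R\le1/2$. Cauchy's estimates on the circle of radius $R$ then give

$$\max\{\|g_l-P_l\|_r,\ \|\psi_{j_l}-\chi_l\|_r\}\le e^{NL}(r/R)^{d_0}\le e^{-3L}.\tag{A.5}$$

Since $2a<1$, (4.1) and (A.5) show that $g_l$, $P_l$, $\chi_l$ and $e^{\pm\chi_l}$ are bounded by $e^{o(L)}$ on $J^+$. Therefore

$$E=\sum_{l=1}^mP_le^{\chi_l}$$

is bounded by $e^{o(L)}$ on $J^+$, and differs there from $\sum_ic_ie^{\psi_i}$ by at most $e^{-3L+o(L)}$. By (4.2) and Lemma 12,

$$\sup_J|E^{(k)}|\le e^{-L+o(L)},\qquad0\le k\le N.\tag{A.6}$$

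For $l\ne1$, (A.4) and (A.5) give $\|\chi_l-\chi_1\|_{r_-}\ge L/2$. Both polynomials vanish at zero, so

$$r\|\chi_l'-\chi_1'\|_r\ge\frac{rL}{2r_-}=\tfrac12L^{1+s}.\tag{A.7}$$

*Step 3: Elimination.* Starting from $E_m=E$, we construct

$$E_k=\sum_{l\le k}P_{k,l}e^{\chi_l},\qquad k=m,\dots,1,\qquad\deg P_{k,l}\le3^{m-k}d_0.$$

If $P_{k,k}=0$, let $E_{k-1}=E_k$, with the same coefficients. Otherwise put $u=P_{k,k}/\|P_{k,k}\|_r$ and

$$E_{k-1}=uE_k'-(u'+\chi_k'u)E_k.$$

The $k$-th term cancels, and the others have coefficients

$$P_{k-1,l}=uP_{k,l}'-u'P_{k,l}+(\chi_l'-\chi_k')uP_{k,l},$$

which satisfy the degree bound. Since $d=o(L)$, (A.7) allows us to apply Lemma 11 with $f=\chi_1'-\chi_k'$. Together with the first inequality in (A.1), it gives

$$\|P_{k-1,1}\|_r\ge(2C)^{-d}r^{-1}\|P_{k,1}\|_r=e^{-o(L)}\|P_{k,1}\|_r.$$

After fewer than $N$ steps we obtain

$$\|P_1\|_r\le e^{o(L)}\|P_{1,1}\|_r.\tag{A.8}$$

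*Step 4: Conclusion.* Each polynomial $u$ in Step 3 is bounded by one on $J^+$. By Cauchy's estimates, the derivatives up to order $N$ of these polynomials and of the $\chi_l$ are at most $e^{o(L)}$ on $J$. Thus $E_1=P_{1,1}e^{\chi_1}$ is a linear combination of $E,\dots,E^{(m-1)}$ with coefficient functions bounded by $e^{o(L)}$ on $J$. By (A.6), $\sup_J|P_{1,1}|\le e^{-L+o(L)}$. Now (A.8), the second inequality in (A.1), and (A.3) yield

$$\|P_1\|_r\le(3L^{2s}/\tau)^d\,e^{-L+o(L)}\le e^{-(1-\delta/2)L+o(L)}.$$

With (A.5), this proves (4.4) for large $L$. $\square$

### A.2. Proofs of Section 2

The next lemma compares leading terms, as in the factorization theory of exponential sums (Ritt, 1927).

**Lemma 13.** *Assume A1 and A2. Let $\bar S_0=\sum\bar p_ke^{\bar\psi_k}$ and $\bar S_1=\sum\bar q_ke^{\bar\psi_k}$ be sums over at most $K$ indices, with probability vectors $\bar p,\bar q$ and entire $\bar\psi_k$ vanishing at zero. If $S_1\bar S_0=S_0\bar S_1$, then there are exactly $K$ indices and, after relabelling,*

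$$\bar p=p,\qquad\bar q=q,\qquad\bar\psi_j=\psi_j+\chi\quad(j=1,\dots,K)$$

*for one entire function $\chi$.*

*Proof.* Merge terms with equal exponents $\bar\psi_k$. We shall find $K$ distinct exponents, so no merging actually occurs.

Let $\Gamma$ be the rational span of all $\psi_j$ and $\bar\psi_k$. Fix $j\ne k$. By A2, the $\mathbb Q$-linear maps $\ell:\Gamma\to\mathbb R$ with

$$\ell(\psi_j)>\ell(\psi_k)>\ell(\psi_i)\quad\text{for all }i\notin\{j,k\}$$

form a nonempty open subset of $\mathbb R^{\dim\Gamma}$. Injective maps are dense, so we may choose one. By Borel's theorem, a nonzero linear combination of the $e^\psi$, $\psi\in\Gamma$, has a well-defined leading term, namely that with the largest $\ell(\psi)$. The leading term of a product is the product of the leading terms.

Let $\bar p_ie^{\bar\psi_i}$ be the leading term of $\bar S_0$, so that $\bar p_i>0$. From

$$(S_1-\xi_jS_0)\bar S_0=(\bar S_1-\xi_j\bar S_0)S_0$$

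we see that $\bar S_1-\xi_j\bar S_0$ has leading term

$$(\xi_k-\xi_j)\,\frac{p_k\bar p_i}{p_j}\,\exp(\bar\psi_i+\psi_k-\psi_j).\tag{A.9}$$

This exponent has a smaller $\ell$-value than $\bar\psi_i$. Hence the coefficient of $e^{\bar\psi_i}$ vanishes, that is, $\bar q_i=\xi_j\bar p_i$.

Thus each of the $K$ distinct numbers $\xi_j$ occurs as a ratio $\bar q_i/\bar p_i$. There are therefore $K$ terms, which we label so that $\bar q_j/\bar p_j=\xi_j$. With this labelling, $i=j$ in (A.9) for every choice of $j$, $k$ and $\ell$.

Taking $j=1$ shows that the sets $\{\bar\psi_k\}$ and $\{\psi_k+\chi\}$ coincide, where $\chi=\bar\psi_1-\psi_1$. If $\psi_j$ leads in $S_0$, then $\psi_j+\chi$ leads in $\bar S_0$. Hence $\bar\psi_j=\psi_j+\chi$. Comparing coefficients in (A.9) now gives $\bar p_k=p_k\bar p_1/p_1$. Both vectors sum to one, so $\bar p=p$, and then $\bar q=q$. $\square$

*Proof of Theorem 4.* Let $\varphi$ be the characteristic function of the noise in the second representation. Then $\tilde HS_i=\varphi\bar S_i$ on $\mathbb R$ for $i=0,1$. Since $\tilde H\ne0$ near zero, $S_1\bar S_0=S_0\bar S_1$ holds there, and hence on $\mathbb C$. Lemma 13 identifies the weights and gives $\bar S_0=e^\chi S_0$. The zeros of $S_0$ are isolated, so by continuity $\tilde H=\varphi e^\chi$ on $\mathbb R$. Thus $\tilde He^{\psi_j}=\varphi e^{\bar\psi_j}$ for all $j$. $\square$

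### A.3. Proofs of Section 3

For Theorems 5 and 8 we may assume $\delta<1/2$. We apply Theorem 10 with $\delta/2$ in place of $\delta$, and with

$$L=\tfrac12(1-\delta)\log n.$$

The right side of (4.4) is then at most $\eta_n=n^{-1/2+3\delta/4}$.

*Proof of Theorem 5.* Let $N=2K$ and $\lambda=\lambda(N,\delta/2)$.

- Under S1, put $a=0$ and $\gamma=1/(2\rho)$, and choose an integer $m>1/(\lambda\gamma)$.
- Under S2, we have $1<\rho<2$. Choose $\gamma>0$ with $\rho(1/2+\gamma)<1$, and put $a=(1-\lambda\gamma)/2$ and $m=2$.

In both cases $\rho(a+\gamma)<1$. By (3.2), condition (4.1) holds for large $L$ throughout $\mathcal D$, with $\tau=1$ and $A=5eM$. The number $\beta_0=a+\lambda\gamma$ satisfies $m\beta_0>1$, and $\beta_0>1/2$ under S2.

By (2.1), at $\theta_0$ each difference $\psi_i-\psi_j$, $i\ne j$, has a nonzero Taylor coefficient of order at least $m$. Taylor coefficients depend continuously on $\theta$. By Cauchy's estimates, there are a neighbourhood $V$ and $c>0$ such that, for $\theta\in V$,

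$$p_j\ge c,\qquad\|\psi_i-\psi_j\|_r\ge cr^m\qquad(i\ne j,\ r\ge1).\tag{A.10}$$

With probability at least $1-(\log n)^{-2}$, we have $\|\tilde F_n-\tilde F\|_w\le n^{-1/2}\log n$. On this event the definition of $\hat\theta$ gives

$$\Big\|\sum_jp_je^{\psi_j}-\sum_j\hat p_je^{\hat\psi_j}\Big\|_w\le2n^{-1/2}\log n.$$

The squared $L^2(J)$-norm of this sum is at most $4\pi(1+L)n^{-1}(\log n)^2$, which is below $e^{-2L}$ for large $n$. Thus Theorem 10 applies to its $2K$ terms.

Since $cL^{m\beta_0}>NL$ for large $n$, (4.3) and (A.10) place the $K$ true exponents in different blocks. None of these blocks is a singleton, by (4.4) and $p_j\ge c$. There are only $K$ estimated exponents, so each such block contains exactly one. After relabelling,

$$\|p_j-\hat p_je^{\hat\psi_j-\psi_j}\|_{L^{\beta_0}}\le\eta_n.$$

Evaluation at zero gives $|\hat p_j-p_j|\le\eta_n$. It follows that $\|e^{\hat\psi_j-\psi_j}-1\|_{L^{\beta_0}}\le4\eta_n/c$. As $\hat\psi_j-\psi_j$ vanishes at zero, it is the principal logarithm of its exponential on this disc. Hence $\|\hat\psi_j-\psi_j\|_{L^{\beta_0}}\le8\eta_n/c$ for large $n$. All bounds are uniform on $V$, and any $\beta\in(0,\beta_0)$ works. $\square$

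*Proof of Theorem 6.* Both parts use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Label the two components in question $F_1,F_2$, and leave all others unchanged. For a finite measure $\Lambda$, let $\operatorname{CP}(\Lambda)$ be the compound Poisson law with exponent $\int(e^{izx}-1)\Lambda(dx)$. Note that transferring a sufficiently small weight $h$ between two components moves the weight vector by at least $h$, even after relabelling.

*Part 1.* We may assume $\sigma_1\le\sigma_2$. Then $F_2=F_1*W$, where $W$ is a point mass, or $\alpha<2$ and $W$ is normal. In either case every convolution power $W^{*k}$ integrates $x^2\exp(|x|^\alpha)$. Fix an integer $m>1/c$. For small $v>0$, put

$$\Lambda^+=\sum_{k\le m,\ k\text{ odd}}\frac{v^k}kW^{*k},\qquad\Lambda^-=\sum_{2\le k\le m,\ k\text{ even}}\frac{v^k}kW^{*k},\qquad C^\pm=\operatorname{CP}(\Lambda^\pm).$$

Let $\theta^-$ have components $F_1*C^-$ and $F_2*C^-$, with weights $p_1$ and $p_2$. Let $\theta^+$ have components $F_1*C^+$ and $F_2*C^-$, with weights $p_1(1+v)$ and $p_2-p_1v$. Since $\theta_0$ is interior, both parameters belong to $\Theta_K$ for small $v$. They converge to $\theta_0$ as $v\to0$.

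In the convolution algebra of finite signed measures, the logarithmic series gives

$$\frac{\delta_0+vW}{1+v}=\exp\Big(\sum_{k\ge1}\frac{(-1)^{k-1}v^k}k\,(W^{*k}-\delta_0)\Big),$$

an identity familiar from quasi-infinite divisibility (Lindner, Pan and Sato, 2018). Truncating the series shows that

$$(1+v)C^+=C^-*(\delta_0+vW)+O(v^{m+1})$$

in total variation. Since $F_1*W=F_2$, the two mixtures differ by $O(v^{m+1})$. With $v=n^{-1/m}$, the total variation distance between the laws of the two samples tends to zero. The weights differ by $p_1n^{-1/m}$, which is of larger order than $n^{-c}$.

*Part 2.* Let $F$ be the mixture at $\theta_0$. In both cases, $F_1*F_2$ has a density with respect to $F$ which belongs to $L^2(F)$. For Poisson laws this follows by direct summation. For normal laws with $\sigma_1<\sigma_2$, it follows from $\sigma_1^2+\sigma_2^2<2\sigma_2^2$.

For large $x$, let $F_j^x$ be $F_j$ conditioned on $[-x,x]$. For small $u>0$, define two parameters. In $\theta^+$, replace $F_1$ by $F_1*\operatorname{CP}(up_2F_2^x)$, and transfer weight $up_1p_2$ from the second component to the first. In $\theta^-$, replace $F_2$ by $F_2*\operatorname{CP}(up_1F_1^x)$, and keep the weights. For fixed $x$, both parameters lie in $\Theta_K$ for small $u$ and tend to $\theta_0$ as $u\to0$.

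The two mixtures have densities $f^\pm$ with respect to $F$, and $f^\pm\ge1/2$ for small $u$. Expanding the compound Poisson series gives

$$f^+-f^-=ua_x+u^2b_x+O(u^3)\quad\text{in }L^1(F),$$

where $b_x\in L^1(F)$ and $a_x$ is the density of $p_1p_2(F_1*F_2^x-F_2*F_1^x)$. As $x\to\infty$, $a_x\to0$ in $L^1(F)$, and $|a_x|$ is bounded by a fixed multiple of $d(F_1*F_2)/dF$. Hence $\int a_x^2\,dF\to0$.

Put $\phi(t)=\min(t^2,|t|)$. Then $(\sqrt{f^+}-\sqrt{f^-})^2\le\phi(f^+-f^-)$, and $\phi(t_1+t_2+t_3)\le9\sum_i\phi(t_i)$. By dominated convergence, for fixed $x$ and $u\to0$,

$$\int(\sqrt{f^+}-\sqrt{f^-})^2dF\le9u^2\int a_x^2\,dF+o(u^2).$$

Given any $h>0$, take $u=h/\sqrt n$. Choose $x$ so large that the laws of the two samples eventually have total variation distance at most $1/2$. Every estimator then has error at least $p_1p_2h/(2\sqrt n)$, with probability at least $1/4$, at one of the two parameters. Since $h$ is arbitrary, $n^{-1/2}$ is not attainable. $\square$

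*Proof of Theorem 8.* Conditioning on the subsample memberships shows that

$$\varepsilon_n=\sum_{i=0,1}\|\tilde F_n(\cdot|B_i)-\tilde F(\cdot|B_i)\|_w=O_P(n^{-1/2}).$$

All candidate sums are bounded by one on $\mathbb R$. Comparing the minimizer with the true parameter therefore gives $\|\tilde H(S_1\hat S_0-S_0\hat S_1)\|_w\le2\varepsilon_n$. Choose $\tau\in(0,1]$ with $|\tilde H|\ge1/2$ on $[-\tau,\tau]$. With probability tending to one, the estimator satisfies

$$\int_{-\tau}^\tau|S_1\bar S_0-S_0\bar S_1|^2dt\le e^{-2L}.\tag{A.11}$$

It suffices to show that every deterministic sequence of candidates satisfying (A.11) has error $o(n^{-1/2+\delta})$. By compactness, we need only consider convergent subsequences. Lemma 13 applies to the limit. After relabelling, we therefore have $\bar p\to p$, $\bar q\to q$ and $\bar\psi_j\to\psi_j+\chi$ locally uniformly.

With $\bar\xi_k=\bar q_k/\bar p_k$, write

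$$S_1\bar S_0-S_0\bar S_1=\sum_{j,k}c_{jk}e^{\psi_j+\bar\psi_k},\qquad c_{jk}=q_j\bar p_k-p_j\bar q_k=p_j\bar p_k(\xi_j-\bar\xi_k).$$

Apply Theorem 10 with $N=K^2$, $a=0$ and $\gamma=1/(2\rho)$. Condition (4.1) follows from (3.2).

If $(l,m)$ is neither $(j,k)$ nor $(k,j)$, the difference of the corresponding exponents converges to $\psi_j+\psi_k-\psi_l-\psi_m$. By A3 and (2.1), this limit is not a polynomial. One fixed Taylor coefficient of order greater than $1/(\lambda\gamma)$ thus stays away from zero. By (4.3), the two pairs eventually lie in different blocks.

In particular, $(j,j)$ is a singleton block, and (4.4) gives $\bar\xi_j-\xi_j=O(\eta_n)$. For $j\ne k$, the coefficient $c_{jk}$ has a nonzero limit by A1. Its block must therefore be $\{(j,k),(k,j)\}$. Substitute $\bar\xi=\xi+O(\eta_n)$ into (4.4) and divide by $\xi_j-\xi_k$. Since the exponents are uniformly bounded on the unit disc, this gives

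$$\big\|p_j\bar p_k-p_k\bar p_j\exp\{(\bar\psi_j-\bar\psi_k)-(\psi_j-\psi_k)\}\big\|_1=O(\eta_n).$$

Evaluating at zero and summing over $k$ yields $\bar p_j-p_j=O(\eta_n)$. Hence also $\bar q_j-q_j=O(\eta_n)$. The bound for the exponents follows by taking logarithms, as in the proof of Theorem 5. $\square$

*Proof of Corollary 9.* *Part 1.* Put $\tau_0=1/(3M)$. For $\psi\in\mathcal D$ and real $|t|\le\tau_0$, we have $|e^{\psi(t)}-1|\le|\psi(t)|\le1/2$. Thus every candidate satisfies $|\bar S_0|\ge1/2$ there. Estimate $\tilde F_j$ by $e^{\hat\psi_j}$ in the setting of Theorem 5, and by

$$\tilde F_n(\cdot|B_0)\Big/\sum_k\hat p_ke^{\hat\psi_k-\hat\psi_j}$$

in the setting of Theorem 8. In both cases the error is $O_P(n^{-1/2+\delta})$ in $L^2[-\tau_0,\tau_0]$, which we regard as a real Hilbert space.

The $\tilde F_j$ are linearly independent in this space, by Borel's theorem and since $\tilde H\ne0$ near zero. Let $e_1,\dots,e_K$ be the dual basis of their span, and put $h_j(y)=\langle e^{iy\cdot},e_j\rangle$. These functions are bounded, and $\mathrm E(h_j(Y)\mid T=k)=\mathbf 1_{\{j=k\}}$. By conditional independence,

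$$\mathrm E\,h_j(Y)\mathbf 1_{\{Z\le z\}}=\mathrm P(T=j)\,G_j(z).$$

The Gram matrix of the $\tilde F_j$ is invertible, so the plug-in versions satisfy $\sup_y|\hat h_j(y)-h_j(y)|=O_P(n^{-1/2+\delta})$. The functions $h_j(y)\mathbf 1_{\{\cdot\le z\}}$, indexed by $z$, form a Donsker class (van der Vaart and Wellner, 1996). Hence $n^{-1}\sum_i\hat h_j(Y_i)\mathbf 1_{\{Z_i\le z\}}$ has the required rate uniformly in $z$. Letting $z\to\infty$ and dividing gives the estimators of $\mathrm P(T=j)$ and $G_j$.

If the $G_j$ are linearly independent, they are also linearly independent in $L^2$ of the standard normal law. Their dual basis $(e_j^\circ)$ gives bounded functions $k_j(z)=\langle\mathbf 1_{\{z\le\cdot\}},e_j^\circ\rangle$ with

$$\mathrm E\,k_j(Z)\mathbf 1_{\{Y\le y\}}=\mathrm P(T=j)F_j(y).$$

The same argument, using the estimators of the $G_j$, now applies to $F_j$.

*Part 2.* For real $t$ we have $|e^{\hat\psi_j(t)}-e^{\psi_j(t)}|\le|\hat\psi_j(t)-\psi_j(t)|$. For an integer-valued component, apply Fourier inversion on $[-\pi,\pi]$ and Theorem 5. For a density, invert $e^{\hat\psi_j}$ over $|t|\le t_n=\sqrt{\log n}\,\log\log n$. The uniform error is at most

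$$t_n\|\hat\psi_j-\psi_j\|_{t_n}+\int_{|t|>t_n}e^{-\sigma_j^2t^2/2}\,dt.$$

Under S2, Theorem 5 holds with $\beta>1/2$. Applied with $\delta/2$, it bounds the first term. The second term decreases faster than every power of $n$. $\square$
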